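\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand\R{\mathbb R}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}{Definition}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Stable Recovery for Initial Value Problems with Sparse Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Consider a large system $\dot x=f(t,x)$ whose state is measured once, at time $T$, through a matrix with
the restricted isometry property. Tarfulea proved that weighted $l_1$ minimization recovers a nearly sparse
initial state from such a measurement if $T$ is small and $\delta_{2s}<(1+\tau\sqrt2)^{-1}$, where $\tau$ is the
ratio of the largest weight to the smallest. This note gives a short, self-contained proof in which the tail of the error is
neither cut into blocks nor written as an average of sparse vectors. The proof needs only
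$\delta_{2s}<(1+\tau^2)^{-1/2}$, allows longer times, and improves the constants. For $f=0$ and equal weights
it gives the sharp condition $\delta_{2s}<1/\sqrt2$ of Cai and Zhang.
\end{abstract}
\end{frontmatter}

\section{Introduction and Results}

A vector $x\in\R^m$ is called $s$-sparse if at most $s$ of its entries are nonzero. A central fact of compressed
sensing is that such a vector can be computed from far fewer than $m$ linear measurements; the book \cite{FR}
gives an account of the theory. Tarfulea \cite{T} extended this fact to vectors that evolve before they are measured.
The purpose of this note is to simplify the proof of his main theorem.

The setting is the initial value problem
\begin{equation}\label{ode}
\dot x(t)=f(t,x(t)),\quad 0<t\leq T;\qquad x(0)=x^0,
\end{equation}
together with the measurement
\begin{equation}\label{obs}
b=Ax(T),
\end{equation}
where $A$ is a real $n\times m$ matrix, typically with $n$ much smaller than $m$. Two questions are studied in \cite{T}.

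{\bf Question 1:} Do different sparse initial states always produce different measurements?

{\bf Question 2:} How can a sparse initial state be found from its measurement?

As in \cite{T}, we assume that $\|f(t,x)-f(t,y)\|_2\leq L(t)\|x-y\|_2$ for $t\in[0,T]$ and $x,y\in\R^m$, where
$L(\cdot)\in L^\infty(0,T)$. We write $L$ for the $L^\infty$ norm of this function and put
$$M:=e^{\int_0^TL(t)\,dt}-1\leq e^{LT}-1.$$
When $L=0$, the restrictions on $T$ below are void. The Euclidean operator norm of $A$ is denoted by $\|A\|$,
and an integer $1\leq s\leq m$ is fixed. For a set $S$ of indices, $x_S$ agrees with $x$ on $S$ and vanishes on
the complement $S^c$. ``Largest entries'' always refers to absolute values, with ties broken arbitrarily.
The next two definitions come from \cite{CT} and \cite{T}, respectively.

\begin{Def}
The restricted isometry constant $\delta_k$ of $A$ is the least $\delta\geq0$ for which
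$\big|\,\|Ax\|_2^2-\|x\|_2^2\,\big|\leq\delta\|x\|_2^2$ whenever $x$ is $k$-sparse.
\end{Def}

\begin{Def}
Problem \eqref{ode}--\eqref{obs} is $s$-sparse observable at time $T$ if the map $x^0\mapsto Ax(T)$ is
one-to-one on the set of $s$-sparse vectors.
\end{Def}

Question 1 is settled by \cite[Theorem 1]{T}. We include this result because it follows at once from an estimate
that is also needed for Question 2.

\begin{thm}\label{unique}
If $\delta_{2s}<1$ and $T<\frac1L\ln\big(1+\frac{\sqrt{1-\delta_{2s}}}{\|A\|}\big)$, then
\eqref{ode}--\eqref{obs} is $s$-sparse observable at time $T$.
\end{thm}

For Question 2, let $x^0\in\R^m$ be arbitrary and let the measurement be noisy:
$$b=Ax(T)+e,\qquad \|e\|_2\leq\epsilon.$$
Given weights $w_1,\ldots,w_m>0$, set $\|z\|_{1,w}:=\sum_iw_i|z_i|$ and consider
$$(P_{1,w}^\epsilon)\qquad\mbox{minimize }\|z\|_{1,w}\quad\mbox{subject to}\quad\|b-Ay(T)\|_2\leq\epsilon,$$
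where $\dot y=f(t,y)$ and $y(0)=z$. A minimizer exists, since the feasible set is closed and contains $x^0$.
Let $x_s^0$ be obtained from $x^0$ by keeping only its $s$ largest entries, and put
$$\tau:=\frac{\max_iw_i}{\min_iw_i},\qquad \kappa:=\sqrt{1+\tau^2}.$$
We prove the main theorem of \cite{T} in the following stronger form.

\begin{thm}\label{main}
Suppose that
$$\delta_{2s}<\frac1\kappa\qquad\mbox{and}\qquad
T<\frac1L\ln\Big(1+\frac{1-\kappa\delta_{2s}}{\kappa\|A\|\sqrt{1+\delta_{2s}}}\Big).$$
Then $D:=1-\kappa\delta_{2s}-\kappa M\|A\|\sqrt{1+\delta_{2s}}$ is positive, and every solution $x^*$ of
$(P_{1,w}^\epsilon)$ obeys
$$\|x^*-x^0\|_2\leq C_0s^{-1/2}\|x^0-x_s^0\|_1+C_1\epsilon,$$
where $C_0:=2\tau/D$ and $C_1:=2\kappa\sqrt{1+\delta_{2s}}/D$.
\end{thm}

The hypotheses of \cite[Theorem 2]{T} are
$$\delta_{2s}<\frac1{1+\tau\sqrt2}\qquad\mbox{and}\qquad
T<\frac1L\ln\Big(1+\frac{1-(1+\tau\sqrt2)\delta_{2s}}{(1+\tau)\|A\|\sqrt{1+\delta_{2s}}}\Big).$$
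They imply ours, because $\kappa<1+\tau<1+\tau\sqrt2$. The constants found there can be written as
$2\tau(1+(\sqrt2-1)\delta_{2s})/D'$ and $2(1+\tau)\sqrt{1+\delta_{2s}}/D'$, with
$$D':=1-(1+\tau\sqrt2)\delta_{2s}-(1+\tau)M\|A\|\sqrt{1+\delta_{2s}}\leq D,$$
so they are at least $C_0$ and $C_1$. For $f=0$ and $\tau=1$, our hypothesis is the condition
$\delta_{2s}<1/\sqrt2$ of Cai and Zhang \cite{CZ2}. Examples of Davies and Gribonval \cite{DG} show that
$1/\sqrt2$ cannot be replaced by a larger constant.

The difficulty in results of this kind is that the error $h=x^*-x^0$ need not be sparse, while $\delta_{2s}$
concerns only sparse vectors. The proofs known to us overcome this by decomposing $h$, in one of two ways.
The first, used in \cite{C,T}, cuts $h$ into blocks of $s$ entries in decreasing order, compares each block
with its predecessor, and sums the cross terms. Its shortest version (see \cite[Chapter 6]{FR} or
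\cite[Section 15.3]{BSS}) requires $\delta_{2s}<1/3$, and so does not cover the theorem of \cite{T} even for
$f=0$ and $\tau=1$. The second, developed in \cite{CZ1,CZ2,XX} and used recently in \cite{Z}, writes the tail
of $h$ as a convex combination of sparse vectors, constructed by induction. Closest to our argument is the
proof by Xu and Xu \cite{XX} of a result from \cite{CZ1}. Like them, we pair $Ah$ with $Ah_S$, where $S$ carries the
$s$ largest entries of $h$. Their proof rests on the convex decomposition and covers $\delta_{2s}<1/2$.
To reach $1/\sqrt2$, Cai and Zhang \cite{CZ2} combine the decomposition with a quadratic identity in two tuned
parameters.

Here the tail of $h$ is left whole. We look instead at the largest entries of the vector
$g=(I-A^\top A)h_S$. They single out one set of at most $2s$ columns of $A$, and the restricted isometry property
is used on that set only. One application of the Cauchy--Schwarz inequality then takes the place of all the cross
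terms, and the theorem follows from one linear inequality.

The individual tools are familiar. The Gronwall estimate is that of \cite{T}, and minimality is used as in
\cite{C,T}. Inequality \eqref{tail} below is a discrete case of the bathtub principle \cite[Theorem 1.14]{LL}.
It is dual to the convex decomposition, and its hypotheses are those used in \cite{CZ1,CZ2,XX}, but its proof
takes one line. The bound on submatrices of $I-A^\top A$ is standard in the study of thresholding algorithms
\cite[Chapter 6]{FR}. The large entries of a dual vector are also isolated in \cite{CT}, and the benefit of
estimating diagonal and off-diagonal terms jointly appears in \cite{AS}. Our contribution is to combine these tools
so that no decomposition is needed.

\section{Proofs of Results}

Throughout this section, $\delta:=\delta_{2s}$.

\subsection{Proof of Theorem~\ref{unique}}

Let $x(\cdot)$ and $y(\cdot)$ be any two solutions of the differential equation, and let $h:=y(0)-x(0)$.
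The function $\varphi(t):=\|h\|_2+\|y(t)-x(t)-h\|_2$ is at least $\|y(t)-x(t)\|_2$. Hence
$$\varphi(t)=\|h\|_2+\Big\|\int_0^t[f(r,y(r))-f(r,x(r))]\,dr\Big\|_2\leq\|h\|_2+\int_0^tL(r)\varphi(r)\,dr.$$
Gronwall's inequality yields $\varphi(T)\leq(1+M)\|h\|_2$, that is, $\|y(T)-x(T)-h\|_2\leq M\|h\|_2$. Consequently,
\begin{equation}\label{flow}
\|Ah\|_2\leq\|Ay(T)-Ax(T)\|_2+M\|A\|\,\|h\|_2.
\end{equation}
If both initial states are $s$-sparse and $Ay(T)=Ax(T)$, this gives
$\sqrt{1-\delta}\,\|h\|_2\leq M\|A\|\,\|h\|_2$. The bound on $T$ ensures that $M\|A\|<\sqrt{1-\delta}$, so $h=0$. \qed

\subsection{Proof of Theorem~\ref{main}}

The restricted isometry property enters only through the next lemma.

\begin{lem}\label{key}
Let $h\in\R^m$, let $S$ be a set of $s$ indices, and suppose that $\|h_{S^c}\|_\infty\leq\lambda$ and
$\|h_{S^c}\|_1\leq s\lambda$. Put $N:=(\|h_S\|_2^2+s\lambda^2)^{1/2}$. Then
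$$\|h\|_2\leq N\qquad\mbox{and}\qquad\|h_S\|_2\leq\delta N+\sqrt{1+\delta}\,\|Ah\|_2.$$
\end{lem}

\begin{proof}
The first claim holds because $\|h_{S^c}\|_2^2\leq\|h_{S^c}\|_\infty\|h_{S^c}\|_1\leq s\lambda^2$.

For the second, put $g:=(I-A^\top A)h_S$. Let $R\subseteq S^c$ index the $s$ largest entries of $g$ outside $S$,
and let $\theta:=\min_{i\in R}|g_i|$. (If $S^c$ has fewer than $s$ elements, take $R=S^c$ and $\theta=0$.)
Since $|g_i|-\theta$ is nonnegative on $R$ and nonpositive on the rest of $S^c$,
\begin{equation}\label{tail}
\sum_{i\notin S}|g_i||h_i|\leq\theta s\lambda+\sum_{i\notin S}(|g_i|-\theta)|h_i|
\leq\theta s\lambda+\sum_{i\in R}(|g_i|-\theta)\lambda=\sum_{i\in R}|g_i|\lambda.
\end{equation}
The set $U:=S\cup R$ has at most $2s$ elements. By the definition of $\delta$, the symmetric $U\times U$
submatrix of $I-A^\top A$ has all its eigenvalues in $[-\delta,\delta]$. This submatrix maps $h_S$ to $g_U$, so
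$\|g_U\|_2\leq\delta\|h_S\|_2$. Now \eqref{tail} and the Cauchy--Schwarz inequality on $U$ give
$$\langle g,h\rangle\leq\sum_{i\in S}|g_i||h_i|+\sum_{i\in R}|g_i|\lambda\leq\|g_U\|_2\,N\leq\delta\|h_S\|_2\,N.$$
By the definition of $g$ and the bound $\|Ah_S\|_2\leq\sqrt{1+\delta}\,\|h_S\|_2$, we conclude that
$$\|h_S\|_2^2=\langle g,h\rangle+\langle Ah_S,Ah\rangle
\leq\|h_S\|_2\big(\delta N+\sqrt{1+\delta}\,\|Ah\|_2\big),$$
which proves the second claim.
\end{proof}

Now set $h:=x^*-x^0$ and $\sigma:=\|x^0-x_s^0\|_1$. Let $K$ and $S$ index the $s$ largest entries of $x^0$ and
of $h$, respectively. We have $|x_i^*|\geq|x_i^0|-|h_i|$ on $K$ and $|x_i^*|\geq|h_i|-|x_i^0|$ on $K^c$.
As $x^*$ is optimal and $x^0$ is feasible,
$$0\geq\|x^*\|_{1,w}-\|x^0\|_{1,w}\geq\|h_{K^c}\|_{1,w}-\|h_K\|_{1,w}-2\|x^0_{K^c}\|_{1,w}.$$
Thus $\|h_{K^c}\|_1\leq\tau(\|h_K\|_1+2\sigma)$. Replacing $K$ by $S$ can only decrease the left side and increase
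the right side, so
$$\|h_{S^c}\|_1\leq\tau(\|h_S\|_1+2\sigma)=:s\lambda.$$
Moreover, $\|h_{S^c}\|_\infty\leq\|h_S\|_1/s\leq\lambda$, because $\tau\geq1$. Hence Lemma~\ref{key} applies;
let $N$ be as defined there. Both $x^*$ and $x^0$ are feasible, so \eqref{flow} and $\|h\|_2\leq N$ give
\begin{equation}\label{tube}
\|Ah\|_2\leq2\epsilon+M\|A\|N.
\end{equation}
The number $N$ is the length of the plane vector $(\|h_S\|_2,\sqrt s\,\lambda)$, whose second coordinate is at most
$\tau\|h_S\|_2+2\tau s^{-1/2}\sigma$ because $\|h_S\|_1\leq\sqrt s\,\|h_S\|_2$. The triangle inequality in $\R^2$,
followed by Lemma~\ref{key} and \eqref{tube}, yields
\begin{align*}
N&\leq\kappa\|h_S\|_2+2\tau s^{-1/2}\sigma\\
&\leq\kappa\delta N+\kappa\sqrt{1+\delta}\,\big(2\epsilon+M\|A\|N\big)+2\tau s^{-1/2}\sigma.
\end{align*}
In other words, $DN\leq2\tau s^{-1/2}\sigma+2\kappa\sqrt{1+\delta}\,\epsilon$. Since $M\leq e^{LT}-1$, the
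hypothesis on $T$ gives $D>0$. Therefore
$\|h\|_2\leq N\leq C_0s^{-1/2}\sigma+C_1\epsilon$. \qed

\begin{thebibliography}{99}

\bibitem{AS} J. Andersson, J.-O. Str\"omberg, On the theorem of uniform recovery of random sampling matrices,
arXiv:1206.5986 (2012).

\bibitem{BSS} A.S. Bandeira, A. Singer, T. Strohmer, Mathematics of Data Science, arXiv:2607.11938 (2026).

\bibitem{CZ1} T.T. Cai, A. Zhang, Compressed sensing and affine rank minimization under restricted isometry,
IEEE Trans. Signal Process. 61 (2013) 3279--3290.

\bibitem{CZ2} T.T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank
matrices, IEEE Trans. Inform. Theory 60 (2014) 122--132.

\bibitem{C} E.J. Cand\`es, The restricted isometry property and its implications for compressed sensing,
C. R. Math. Acad. Sci. Paris 346 (2008) 589--592.

\bibitem{CT} E.J. Cand\`es, T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005) 4203--4215.

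\bibitem{DG} M.E. Davies, R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for
$0<p\leq1$, IEEE Trans. Inform. Theory 55 (2009) 2203--2214.

\bibitem{FR} S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, New York, 2013.

\bibitem{LL} E.H. Lieb, M. Loss, Analysis, second ed., American Mathematical Society, Providence, RI, 2001.

\bibitem{T} N. Tarfulea, Observability for initial value problems with sparse initial data, arXiv:1004.3583 (2010).

\bibitem{XX} G. Xu, Z. Xu, On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals,
arXiv:1305.6021 (2013).

\bibitem{Z} R.Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO,
arXiv:2608.29018 (2026).

\end{thebibliography}

\end{document}
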